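# Local convergence of a multi-iterate secant method under proportional noise of any size

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized secant method of Bierlaire, Crittin and Thémans fits a Jacobian approximation to past iterates by least squares. It is known to converge locally and linearly when the function is evaluated exactly. We analyze the same update, with other weights and a growing regularization, when each evaluation carries a centered random error proportional to the distance to a regular solution, with bounded normalized fourth moment.

For every noise level $\nu$, a damped version using one evaluation per iteration converges locally, with probability as close to one as desired, and its r-factor is at most $\nu/\sqrt{1+\nu^2}$. If the level is constant, an upper bound on it suffices to compute the damping. In the worst case, no method can multiply the logarithm of this factor by more than a number $c_n<30$, which does not depend on $\nu$ and tends to 1 as the dimension $n$ grows.

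Without noise, we show that the superlinear convergence conjectured for the method fails under the original assumptions. It holds for the weights of the original experiments once the regularization grows.

## 1 Introduction

We are concerned with the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is smooth, its Jacobian $J$ is unavailable, and its evaluations are costly and possibly noisy. For such problems, Bierlaire, Crittin and Thémans (2005), hereafter BCT, proposed to calibrate a linear model on a population of past iterates by weighted least squares. Their main result (Theorem 7) is local q-linear convergence for exact evaluations, bounded weights and a bounded population. They conjecture a superlinear rate. They also report good behavior under noise, and single out its analysis as their main open question.

We treat the noise that they call *proportional*. Let $x^*$ be a solution with $J_*=J(x^*)$ nonsingular, and write the value returned at $x_k$ as

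$$g_k=F(x_k)+\|x_k-x^*\|\,J_*\xi_k . \tag{2}$$

Here $\xi_k$ has conditional mean zero, bounded fourth moment and mean square at most $\nu^2$. We call $\nu$ the *noise level*. The Gaussian model of BCT, with covariance $\alpha^2\|x_k-x^*\|^2I$, has $\nu=\alpha\|J_*^{-1}\|_F$.

If $F$ is affine and $\|\xi_k\|=\nu$, Newton's method with the exact Jacobian multiplies the error by $\nu$ at each step, and so diverges for $\nu>1$. Define

$$\rho(\lambda)=\sqrt{(1-\lambda)^2+\lambda^2\nu^2},\qquad \lambda_*=\frac1{1+\nu^2},\qquad \rho_*=\rho(\lambda_*)=\frac{\nu}{\sqrt{1+\nu^2}} . \tag{3}$$

We prove three results.

1. **Convergence at every noise level (Theorem 6).** We keep the update formula of BCT and change its weights, population and regularization. Suppose that $x_0$ is close to $x^*$, that $\|J_*^{-1}B_0-I\|<1/5$ for the initial matrix $B_0$, and that the regularization is large enough. With step length $\lambda_*$, the r-factor $\limsup\|x_k-x^*\|^{1/k}$ is at most $\rho_*$ with high probability. If the noise level is constant, the step length can be learned from the iterates, given an upper bound on $\nu$ and with $1/8$ in place of $1/5$.

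2. **A lower bound for all methods (Theorem 11).** For every $n$ and $\nu>0$, there is a noise of level $\nu$ under which no method achieves a factor below $\rho_*^{c_n}$, even if it knows the Jacobian. Here $c_n<30$ and $c_n\to1$.

3. **The conjecture of BCT (Section 3.1).** It is false under the assumptions of their theorem. With the weights of their experiments and a growing regularization, local q-superlinear convergence holds.

## 2 Quasi-Newton methods

We consider iterations of the form

$$d_k=B_k^{-1}g_k,\qquad x_{k+1}=x_k-\lambda_kd_k , \tag{4}$$

where $B_k$ approximates the Jacobian. The iteration is undamped if $\lambda_k=1$.

### 2.1 Secant methods and inexact evaluations

With exact evaluations, the method of Broyden (1965) is locally q-superlinear (Broyden et al., 1973) and $2n$-step quadratic (Gay, 1979). Ye et al. (2024) obtain a faster multi-step rate for a variant of Anderson acceleration. We do not improve these noise-free rates.

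With inexact evaluations, Dennis and Walker (1984) prove local improvement theorems for relative errors smaller than one. Toth et al. (2017), for Anderson acceleration, and Xie et al. (2020), for BFGS, obtain convergence to a neighborhood determined by the errors.

For random errors that vanish at the solution, Meng et al. (2020, Theorem 4) prove global linear convergence of stochastic BFGS on strongly convex problems. They assume eigenvalue bounds on the quasi-Newton matrices, and their factor depends on these bounds and on the condition number. Our result is local, but it needs no symmetry, it proves that the matrices stay bounded, and its factor depends on the noise level alone. Corollary 7 covers their way of measuring the noise.

Adaptive stochastic approximation (Wei, 1987) also learns the Jacobian. It does so under noise that does not vanish, from additional evaluations at perturbed points. We use no such evaluations.

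The work closest to our lower bound is that of Ding et al. (2019), who study the scalar problem with known slope in the language of control. They show that the gain $\lambda_*$ is optimal in mean square among linear strategies, that a nonlinear strategy does better under Gaussian noise, and that no strategy exceeds some unspecified geometric rate. Theorem 11 gives an explicit bound in every dimension. It shows that the worst-case advantage of nonlinear strategies disappears as $n\to\infty$.

### 2.2 Population-based approach

For $i<k$, let $s_{ki}=x_i-x_k$ and $y_{ki}=g_i-g_k$. Given weights $\omega_{ki}\ge0$ and $\tau_k>0$, the matrix $B_k$ minimizes

$$\sum_{i<k}\omega_{ki}^2\|y_{ki}-Bs_{ki}\|^2+\tau_k\|B-B_{k-1}\|_F^2,$$

that is,

$$B_k=B_{k-1}+\Big(\sum_{i<k}\omega_{ki}^2(y_{ki}-B_{k-1}s_{ki})s_{ki}^T\Big)\Big(\tau_kI+\sum_{i<k}\omega_{ki}^2s_{ki}s_{ki}^T\Big)^{-1}. \tag{5}$$

This is formula (11) of BCT in its update form, with $\Gamma\Gamma^T=\tau_kI$. We keep all past iterates, fix an integer $N\ge2$, and set

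$$t_k=k+N,\qquad \tau_k=t_k^{3/2},\qquad \omega_{ki}=\frac1{\max\{\|s_{ki}\|,\ (\gamma_i+\gamma_k)\,t_k^{-1/3}\}}, \tag{6}$$

where $\gamma_i=\|B_0^{-1}g_i\|$. We put $\omega_{ki}=0$ if the maximum vanishes. Its second entry protects against two iterates that are close by accident.

The step length is either constant or given by

$$\lambda_{k+1}=\min\Big\{1,\ \frac{t_k}{N/\lambda_0+\sum_{i<k}\omega_{ki}^2\|d_i\|^2}\Big\}. \tag{7}$$

This rule compares the length of each past full step with the distance that, in hindsight, had to be covered.

The reason for using a population is the following. When the errors decrease geometrically, $x_k$ can stand in for $x^*$ in all but the most recent pairs. Then $\omega_{ki}s_{ki}$ is almost the direction of $x_i-x^*$, which was fixed before $\xi_i$ was drawn, and the noise averages out in (5). In contrast, the difference $x_{i+1}-x_i$ used by Broyden's update depends on $\xi_i$.

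## 3 Local convergence analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A run ends if it reaches $x^*$.

**Assumptions on the problem** (those of BCT):

- **(P1)** $F$ is of class $C^1$ on an open convex set $\mathcal D$.
- **(P2)** $F(x^*)=0$ for some $x^*\in\mathcal D$.
- **(P3)** $\|J(x)-J_*\|\le K_{\rm lip}\|x-x^*\|$ on $\mathcal D$.
- **(P4)** $J_*$ is nonsingular.

**Assumptions on the noise.** The evaluations are given by (2). The $\sigma$-field $\mathcal F_k$ contains the history before $g_k$ is drawn, and $\mathbb E_k$ denotes expectation given $\mathcal F_k$.

- **(N1)** $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^4\le K_4$ for a constant $K_4$.
- **(N2)** $\mathbb E_k\|\xi_k\|^2\le\nu^2$, where $0\le\nu<\infty$.

**Assumptions on the algorithm:**

- **(A1)** The iterates are generated by (4)–(6).
- **(A2)** $\|J_*^{-1}B_0-I\|\le\delta_0<\delta<1$.
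- **(A3)** One of the following holds.
  - **(C)** *Constant step:* $\lambda_k=\lambda\in(0,1]$ and $\lambda(1+\nu^2)<2(1-\delta)^2/(1+\delta)$.
  - **(D)** *Data-driven step:* $\lambda_k$ follows (7) with $0<\lambda_0\le\lambda_*$, we have $\delta=1/8$, and (N2) is an equality.

Under (C), any $\lambda\in(0,1]$ with $\rho(\lambda)<1$ is admissible for a small enough $\delta$. The pair $\lambda=\lambda_*$, $\delta=1/5$ is admissible for all $n$ and $\nu$.

Multiplying $F$, $g_k$ and $B_k$ on the left by $J_*^{-1}$ changes neither the iterates, nor the weights, nor the step lengths. In the proofs we therefore take $J_*=I$ and $x^*=0$, and we write

$$E_k=B_k-I,\qquad u_k=\frac{x_k}{\|x_k\|},\qquad b_k=\frac{F(x_k)-x_k}{\|x_k\|},\qquad w_k=u_k+\xi_k+b_k,\qquad z_k=B_k^{-1}w_k .$$

Thus $g_k=\|x_k\|w_k$, $d_k=\|x_k\|z_k$ and, by (P3), $\|b_k\|\le C\|x_k\|$. The constants $C$, and those implied by $O(\cdot)$, may depend on $n$ and on the data in the assumptions. They do not depend on $k$, $N$, $x_0$ or the outcome of the noise.

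Let $\lambda_-=\lambda_+=\lambda$ under (C). Under (D), let $\lambda_-=\lambda_0/2$ and $\lambda_+=\min\{1,\frac43\lambda_*\}$. Since $4/3<49/36$, in both cases

$$\lambda_+(1+\nu^2)<2(1-\delta)^2/(1+\delta). \tag{8}$$

Let $R\le1$ be the radius of a closed ball around $0$ contained in $\mathcal D$, and assume $0<\|x_0\|\le R$. With $B_{-1}=B_0$, let $T$ be the first $k$ at which one of the conditions

$$0<\|x_k\|\le R,\qquad \|E_{k-1}\|\le\delta,\qquad \lambda_-\le\lambda_k\le\lambda_+ \tag{9}$$

fails. These conditions are $\mathcal F_k$-measurable. We reset $u_k=\xi_k=0$ for $k\ge T$, and define

$$V_k=I+\sum_{i<k}u_iu_i^T,\qquad M_k=\sum_{i<k}\xi_iu_i^T,\qquad Q_k=\operatorname{tr}(M_kV_k^{-1}M_k^T).$$

We need four lemmas. The first, and the bound on $Q_k$ in the third, come from the theory of stochastic regression (Lai and Wei, 1982). Lemmas 2–4 are proved in the appendix.

**Lemma 1** *For all $k$, $\ \sum_{i<k}u_i^TV_i^{-1}u_i\le2n\ln(1+k)$.*

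**Proof.** Each term $v$ lies in $[0,1]$, so $v\le2\ln(1+v)=2\ln(\det V_{i+1}/\det V_i)$. Moreover, $\det V_k\le(1+k)^n$. □

**Lemma 2** *There are $R>0$ and $\theta<1$ such that the following holds for all large $N$. On $\{k<T\}$ we have $\|E_k\|\le(1+\delta)/2$, so that $x_{k+1}$ is defined, and*

$$\frac{x_{k+1}}{\|x_k\|}=u_k-\lambda_kB_{k-1}^{-1}(u_k+\xi_k)+\Delta_k,\qquad \|\Delta_k\|\le C(\|x_k\|+t_k^{-1/6})(1+\|\xi_k\|), \tag{10}$$

$$\mathbb E_k\|x_{k+1}\|^2\le\theta^2\|x_k\|^2. \tag{11}$$

We fix this value of $R$.

**Lemma 3** *Let $\mathcal G$ be the event on which the following inequalities hold for all finite $k\le T$:*

- **(G1)** $\sum_{i\le k}\|x_i\|\le R$;
- **(G2)** $\|x_k\|\le t_k^{-2}\|x_i\|$ *for* $0\le i\le k-t_k^{1/12}$;
- **(G3)** $\sum_{i\le k}\|\xi_i\|^4\le t_k^{9/8}$;
- **(G4)** $\sum_{i\le k}Q_i/\tau_i\le N^{-1/4}$;
- **(G5)** $\sum_{i<k}\big(\|(1-\lambda_i)u_i-\lambda_i\xi_i\|-\rho(\lambda_i)\big)\le t_k^{3/4}$;
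- **(G6)** *under (D) only,* $\big|\sum_{i<k}(\|u_i+\xi_i\|^2-1-\nu^2)\big|\le t_k^{3/4}$.

*Then $\mathbb P(\mathcal G)\ge1-C\|x_0\|-\eta_N$, where $\eta_N$ does not depend on $x_0$ and tends to $0$ as $N\to\infty$.*

**Lemma 4** *For large $N$, on $\mathcal G$, and for $1\le k<T$,*

$$\tau_k(E_k-E_{k-1})=M_k-E_kV_k+O(t_k^{5/12}), \tag{12}$$

$$\sum_{i<k}\omega_{ki}^2\|d_i\|^2=\sum_{i<k}\|z_i\|^2+O(t_k^{3/4}). \tag{13}$$

*Under (D) we also have*

$$\sum_{i<k}\|w_i\|^2=k(1+\nu^2)+O(t_k^{3/4}). \tag{14}$$

The next theorem is a bounded deterioration property in the sense of Broyden et al. (1973). Its error terms are summable although the relative noise does not decrease.

**Theorem 5** *For large $N$, on $\mathcal G$, for $1\le k<T$ and for every unit vector $c$, the vectors $p_k=E_k^Tc$ satisfy*

$$\|p_k\|^2+\|p_k-p_{k-1}\|^2+\frac{p_k^TV_kp_k}{\tau_k}\le\|p_{k-1}\|^2+\frac{Q_k}{\tau_k}+Ct_k^{-13/12}. \tag{15}$$

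*Consequently $\|E_k\|\le\delta$ for all $k<T$, and, with $H_k=\operatorname{tr}(E_kV_kE_k^T)$,*

$$\sum_{1\le k<T}\Big(\|E_k-E_{k-1}\|_F^2+\frac{H_k}{\tau_k}\Big)\le n. \tag{16}$$

*Moreover, either $T=\infty$ or $x_T=0$.*

**Proof.** By (12) and $\|p_k\|\le1$,

$$\|p_k\|^2-\|p_{k-1}\|^2+\|p_k-p_{k-1}\|^2=2(p_k-p_{k-1})^Tp_k=\frac2{\tau_k}\big(c^TM_kp_k-p_k^TV_kp_k\big)+O(t_k^{-13/12}).$$

We also have

$$2c^TM_kp_k\le\|V_k^{-1/2}M_k^Tc\|^2+p_k^TV_kp_k\le Q_k+p_k^TV_kp_k,$$

which gives (15). Summing and using (G4), we obtain for large $N$

$$\|p_k\|^2+\sum_{j=1}^k\Big(\|p_j-p_{j-1}\|^2+\frac{p_j^TV_jp_j}{\tau_j}\Big)\le\delta_0^2+CN^{-1/12}\le\delta^2 .$$

The supremum over $c$ gives $\|E_k\|\le\delta$. The sum over an orthonormal basis gives (16).

Under (D), it follows that $\frac89\|w_i\|\le\|z_i\|\le\frac87\|w_i\|$ for $i<T$. We use (13), (14) and $1/\lambda_0\ge1+\nu^2$. For $k<T$ and large $N$, the denominator in (7), divided by $t_k$, lies between

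$$\tfrac{64}{81}(1+\nu^2)-Ct_k^{-1/4}\ge\tfrac34(1+\nu^2)\qquad\text{and}\qquad \frac{64}{49\lambda_0}+Ct_k^{-1/4}\le\frac2{\lambda_0}.$$

Hence $\lambda_{k+1}\in[\lambda_-,\lambda_+]$, which is trivially true under (C) as well. Finally, (G1) gives $\|x_T\|\le R$ if $T$ is finite. The only condition in (9) that can fail is therefore $x_T\ne0$. □

**Theorem 6** *Assume (P1)–(P4), (N1)–(N2) and (A1)–(A3). For every $\eta\in(0,1)$ there are $N_0$ and $\varepsilon>0$ such that, if $N\ge N_0$ and $\|x_0-x^*\|\le\varepsilon$, the following holds with probability at least $1-\eta$. The iteration is well defined, $\|J_*^{-1}B_k-I\|\le\delta$ throughout, and either the run ends at $x^*$ or:*

*(a) for all $m\ge N$,*

$$\left(\frac{\|x_m-x^*\|}{\|x_0-x^*\|}\right)^{1/m}\le\frac1m\sum_{k<m}\rho(\lambda_k)+C\,\frac{\sqrt{\ln m}}{m^{1/4}};$$

*(b) under (D), $\lambda_k\to\lambda_*$;*

*(c) if in addition $\mathbb E_k\xi_k\xi_k^T\succeq\sigma^2I$ for all $k$ and some $\sigma>0$, then $B_k\to J_*$.*

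*In particular, the r-factor is at most $\rho(\lambda)$ under (C). It is at most $\rho_*=\nu/\sqrt{1+\nu^2}$ under (D), and under (C) with $\lambda=\lambda_*$.*

**Proof.** Choose $N_0$ and $\varepsilon$ so that the preceding results apply and $\mathbb P(\mathcal G)\ge1-\eta$. By Theorem 5, it remains to consider the event $\mathcal G\cap\{T=\infty\}$. Put

$$q_k=\|x_{k+1}\|/\|x_k\|,\qquad a_k=\|E_ku_k\|+\|E_ku_{k+1}\|\le2 .$$

We first establish an averaged form of the condition of Dennis and Moré (1974). We have $\|E_ku_k\|^2\le H_k\,u_k^TV_k^{-1}u_k$, and (16) gives $\sum_{k=1}^mH_k\le n\tau_m$. By the Cauchy–Schwarz inequality, Lemma 1 and (16),

$$\sum_{k=1}^m\|E_ku_k\|\le n\sqrt{2\tau_m\ln(2+m)},\qquad \sum_{k=1}^m\|E_k-E_{k-1}\|\le\sqrt{nm}.$$

Since $\|E_ku_{k+1}\|\le\|E_{k+1}u_{k+1}\|+\|E_{k+1}-E_k\|$, we conclude that

$$\sum_{k<m}a_k\le Ct_m^{3/4}\sqrt{\ln t_m}. \tag{17}$$

*(a)* The equation $B_k(x_{k+1}-x_k)=-\lambda_kg_k$ can be written as

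$$q_k(u_{k+1}+E_ku_{k+1})=(1-\lambda_k)u_k-\lambda_k\xi_k-\lambda_kb_k+E_ku_k .$$

For $0\le v\le\delta$ we have $1/(1-v)\le e^{v/(1-\delta)}$. Therefore

$$q_k\le e^{Ca_k}\big(\|(1-\lambda_k)u_k-\lambda_k\xi_k\|+\|b_k\|+a_k\big).$$

Multiply these inequalities and apply the arithmetic–geometric mean inequality, as is usual for explicit quasi-Newton rates (Rodomanov and Nesterov, 2022). With (G1) and (G5), this gives

$$\left(\frac{\|x_m\|}{\|x_0\|}\right)^{1/m}\le\exp\Big(\frac Cm\sum_{k<m}a_k\Big)\cdot\frac1m\Big(\sum_{k<m}\rho(\lambda_k)+t_m^{3/4}+C+\sum_{k<m}a_k\Big).$$

Now $\rho(\lambda_k)\le1$ by (8), and $t_m\le2m$ for $m\ge N$. Hence (a) follows from (17).

*(b)* We have $w_i-z_i=E_iz_i$ and $\lambda_iz_i=u_i-q_iu_{i+1}$. Each of $q_i$, $\|w_i\|$ and $\|z_i\|$ is at most $C(1+\|\xi_i\|)$. Hence

$$\big|\,\|w_i\|^2-\|z_i\|^2\big|\le Ca_i(1+\|\xi_i\|^2).$$

By the Cauchy–Schwarz inequality, (17) and (G3), the sum of these terms over $i<k$ is $O(t_k^{15/16}(\ln t_k)^{1/4})$. With (13) and (14), the denominator in (7) is thus $(1+\nu^2+o(1))\,t_k$.

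*(c)* On $\{k<T\}$, let $X_k=x_{k+1}/\|x_k\|$ and $\bar u_k=X_k/\|X_k\|$. Put $\bar u_k=0$ if $X_k=0$ or $k\ge T$. For a unit vector $c$ we have $\|B_{k-1}^{-T}c\|\ge1/2$, so (10) gives

$$\big(\mathbb E_k(c^TX_k)^2\big)^{1/2}\ge\lambda_-\sigma/2-C(\|x_k\|+t_k^{-1/6}),\qquad \mathbb E_k\|X_k\|^4\le C .$$

The Cauchy–Schwarz inequality yields

$$\mathbb E_k(c^T\bar u_k)^2\ge\mathbb E_k(c^T\bar u_k)^4\ge\frac{\big(\mathbb E_k(c^TX_k)^2\big)^2}{\mathbb E_k\|X_k\|^4}.$$

On our event, $x_k\to0$ and $\bar u_k=u_{k+1}$. Hence $\mathbb E_k\bar u_k\bar u_k^T\succeq2\beta I$ for some $\beta>0$ and all large $k$. By the strong law for bounded martingale differences, applied to each entry, almost surely $V_k\succeq\beta kI$ for large $k$.

Now (16) gives $\sum_k k\,\tau_k^{-1}\|E_k\|_F^2<\infty$, so $\liminf\|E_k\|_F=0$. By (15), the increases of $\|E_k\|_F^2$ are summable. Therefore $E_k\to0$. □

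For the undamped iteration, the theorem gives the factor $\nu$ whenever $\nu<1$. In particular, that iteration is r-superlinear when $\nu=0$.

The noise may also be measured against the residual, as in the strong growth condition of Meng et al. (2020).

**Corollary 7** *Assume the hypotheses of Theorem 6 with rule (C), but replace (N2) by $\mathbb E_k\|g_k-F(x_k)\|^2\le\nu^2\|F(x_k)\|^2$. Suppose that $\delta_0<\delta/\kappa$, where $\kappa=\|J_*\|\|J_*^{-1}\|$. Then the r-factor is at most $\rho(\lambda)$, in the sense of Theorem 6.*

**Proof.** Let $|v|=\|J_*v\|$, where $J_*$ is the Jacobian before normalization. The induced matrix norm satisfies $|A|\le\kappa\|A\|$. Replace $\delta$ by $\delta/\kappa$ in (9), so that $|E_{k-1}|\le\delta$ on $\{k<T\}$. On this event the hypothesis gives $\mathbb E_k|\xi_k|^2\le(\nu+C\|x_k\|)^2|u_k|^2$.

The value of $\nu$ is used only in (11), (G5) and part (a), whose proofs apply to any norm defined by an inner product. We read these three statements in the norm $|\cdot|$, with $u_k$, $\xi_k$ and $b_k$ divided by $|u_k|$. The extra term $C\|x_k\|$ is absorbed by the choice of $R$ in (11), and is summable by (G1) in the other two.

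The remaining estimates use only (N1) and the equivalence of the two norms. In particular, the proof of Theorem 5 gives $\|E_k\|^2\le\delta_0^2+CN^{-1/12}\le(\delta/\kappa)^2$. □

### 3.1 Exact evaluations

In this subsection $g_k=F(x_k)$ and $\lambda_k=1$. The population consists of the $P$ most recent previous iterates, so that $\omega_{ki}=0$ for $i<k-P$.

The analysis of BCT allows a general matrix $\Gamma\Gamma^T$ in place of $\tau_kI$. It assumes that the weights are bounded, and that the matrix inverted in (5) has all its eigenvalues at least $\tau$, for a fixed $\tau>0$ (their Lemma 5). These assumptions do not imply superlinear convergence.

**Proposition 8** *Let $n=1$, $F(x)=x$ and $B_0=1+\delta$ with $0<\delta\le1$. Under these assumptions, $x_{k+1}/x_k\ge\delta/(2+\delta)$ for all $k$, whenever $x_0\neq0$ is small enough.*

**Proof.** With $A_k=\sum_i\omega_{ki}^2s_{ki}^2$, the update reads

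$$B_k-1=(B_{k-1}-1)\Big(1-\frac{A_k}{\Gamma^2+A_k}\Big).$$

Hence $1\le B_k\le2$, and $x_{k+1}=(1-1/B_k)x_k$ gives $|x_k|\le2^{-k}|x_0|$. The weights and the population are bounded, so $\sum_kA_k/\tau\le Cx_0^2\le1/2$ for small $x_0$. Since $\Gamma^2+A_k\ge\tau$, we get $B_k-1\ge\delta/2$ for all $k$. □

The experiments of BCT use the weights $\omega_{ki}=\|s_{ki}\|^{-2}$. These are unbounded, so their theorem does not cover them.

**Theorem 9** *Assume (P1)–(P4), and let $P\ge1$ and $r\in(0,1)$. Use (5) with $\tau_k=(k+N)^{3/2}$ and with $\omega_{ki}=\|s_{ki}\|^{-2}$ on the population. Suppose that $\|J_*^{-1}B_0-I\|\le\delta_0<r/(1+r)$. If $N$ is large and $x_0$ is close to $x^*$, then the iteration is well defined, $B_k$ and $B_k^{-1}$ are bounded, and $\|x_{k+1}-x^*\|\le r\|x_k-x^*\|$. Unless the run ends at $x^*$, the convergence is q-superlinear.*

**Proof.** Fix $\delta$ with $\delta_0<\delta<r/(1+r)$. We show by induction that $\|E_k\|\le\delta$. This bound implies

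$$\|x_{k+1}\|\le\frac{\delta+C\|x_k\|}{1-\delta}\|x_k\|\le r\|x_k\|$$

when $x_0$ is small.

Suppose that the bound holds for all indices below $k$. For $i<k$ we then have $\|s_{ki}\|\ge(1-r)\|x_i\|$ and $\|y_{ki}-s_{ki}\|\le C\|x_i\|^2$. Hence $\omega_{ki}\|y_{ki}-s_{ki}\|\le C$. The normal equations are

$$\tau_k(E_k-E_{k-1})=\sum_i\omega_{ki}^2(y_{ki}-s_{ki}-E_ks_{ki})s_{ki}^T. \tag{18}$$

For $p_k=E_k^Tc$ with $\|c\|=1$, the computation used for (15) gives

$$\|p_k\|^2+\|p_k-p_{k-1}\|^2+\frac1{\tau_k}\sum_i\omega_{ki}^2(p_k^Ts_{ki})^2\le\|p_{k-1}\|^2+\frac C{\tau_k}.$$

Summation gives $\|E_k\|^2\le\delta_0^2+CN^{-1/2}\le\delta^2$, which completes the induction.

The same inequality shows that $E_k-E_{k-1}\to0$, and that $\|E_ks\|\le\sqrt{\tau_k}\,\|s\|^2$ for $s=s_{k,k-1}$. Since $\|s\|\le2r^{k-1}\|x_0\|$, we obtain $\|E_{k-1}s\|=o(\|s\|)$. Finally,

$$x_k=E_{k-1}s-\|x_{k-1}\|b_{k-1}=o(\|x_{k-1}\|).\qquad\square$$

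## 4 Optimality of the rate

By a *method* we now mean any rule that chooses $x_k$ as a measurable function of $g_0,\dots,g_{k-1}$ and of a random seed independent of the noise. It may know everything about the problem except $x^*$.

Let $F(x)=x-x^*$, $0<\mu\le\nu$ and $\pi=(1+\mu^2)/(1+\nu^2)$. Consider the evaluations

$$g_k=\frac{\chi_k}{\pi}\Big(x_k-x^*+\frac{\mu}{\sqrt n}\|x_k-x^*\|\,\zeta_k\Big), \tag{19}$$

where $\zeta_k$ is standard Gaussian, $\chi_k$ is Bernoulli with mean $\pi$, and all these variables are independent. We have

$$\mathbb E_kg_k=F(x_k),\qquad \mathbb E_k\|g_k\|^2=(1+\nu^2)\|x_k-x^*\|^2 .$$

Thus (19) satisfies (N1), and it satisfies (N2) with equality. For $\mu=\nu$ it is the Gaussian model of BCT.

**Lemma 10** *Let $L=\frac12\ln(1+\mu^{-2})$ and $\Lambda=(nL+5+\ln n)/(n-\frac15)$. For every method and Lebesgue-almost every $x^*$, the evaluations (19) give $\liminf\|x_k-x^*\|^{1/k}\ge e^{-\pi\Lambda}$ almost surely.*

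The proof is in the appendix. It borrows from Ding et al. (2019) the idea of revealing a rounded logarithm of the error to the method. We combine this idea with a count of the possible revealed sequences and a change of measure.

**Theorem 11** *Let $n\ge1$ and $\nu>0$, and put $h=(5+\ln n)/n$ and $c_n=(1+2\sqrt h)^2$. Consider (19) with $\mu^2=\min\{\nu^2,h^{-1/2}\}$. For every method and Lebesgue-almost every $x^*$, almost surely*

$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge\rho_*^{\,c_n}.$$

*Moreover, $c_n<30$ for all $n$, and $c_n\to1$ as $n\to\infty$.*

**Proof.** Let $L_*=\ln(1/\rho_*)$, so that $L_*\ge1/(2(1+\nu^2))$. If $\mu=\nu$, then $\pi L=L_*$. Otherwise $\mu^{-2}=\sqrt h$, and

$$\pi L\le\frac{1+\mu^{-2}}{2(1+\nu^2)}\le(1+\sqrt h)L_* .$$

In both cases, $\pi h\le2L_*(1+\mu^2)h\le2L_*(h+\sqrt h)$. Therefore

$$\pi\Lambda\le\Big(1+\frac1{4n}\Big)\pi(L+h)\le\Big(1+\frac1{4n}\Big)(1+\sqrt h)(1+2\sqrt h)L_*\le c_nL_* ,$$

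where the last step uses $1/n\le\sqrt h$. Lemma 10 gives the bound. Finally, $h$ decreases to $0$ with $n$, and $c_1=(1+2\sqrt5)^2<30$. □

By Theorem 6, the method gains each correct digit in asymptotically at most $\ln10/\ln(1/\rho_*)$ evaluations. By Theorem 11, no method can divide this number by more than $c_n$ in the worst case, whatever the noise level.

## 5 Conclusion and perspectives

The update formula of BCT, with suitable weights, regularization and damping, converges locally under proportional noise of any level. It does so with high probability and with one evaluation per iteration. Its r-factor is at most $\nu/\sqrt{1+\nu^2}$. The logarithm of this bound is optimal up to an absolute constant in every dimension, and up to $1+o(1)$ in high dimension.

Several questions remain open. We have not treated absolute noise or remote starting points. Our positive results use $\Gamma\Gamma^T=\tau_kI$, and not the modified Cholesky regularization of BCT. The threshold $N_0$ given by the proof is large, iteration $k$ costs $O(kn^2+n^3)$ operations, and we have run no numerical tests. Finally, the exact optimal factor in a fixed dimension is not determined here.

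## 6 Appendix

### 6.1 Proof of Lemma 2

Let $k<T$. By (6) and $\|B_0\|\le2$,

$$\omega_{ki}\|s_{ki}\|\le1,\qquad \omega_{ki}\|y_{ki}\|\le2t_k^{1/3}. \tag{20}$$

Hence (5) gives $\|B_k-B_{k-1}\|\le Ck\,t_k^{1/3}/\tau_k\le Ct_k^{-1/6}$. For large $N$, it follows that $\|E_k\|\le(1+\delta)/2$ and $\|B_k^{-1}-B_{k-1}^{-1}\|\le Ct_k^{-1/6}$. Since $x_{k+1}/\|x_k\|=u_k-\lambda_kB_k^{-1}w_k$, we obtain (10).

Let $v=B_{k-1}^{-1}u_k$. Then $\|u_k-v\|\le\delta\|v\|$ and $\|v\|\ge1/(1+\delta)$, so that

$$2u_k^Tv\ge1+(1-\delta^2)\|v\|^2\ge\frac2{1+\delta}.$$

The quantities $B_{k-1}$, $u_k$ and $\lambda_k$ are $\mathcal F_k$-measurable. Therefore

$$\mathbb E_k\|u_k-\lambda_kB_{k-1}^{-1}(u_k+\xi_k)\|^2\le1-\frac{2\lambda_k}{1+\delta}+\frac{\lambda_k^2(1+\nu^2)}{(1-\delta)^2}\le1-\lambda_-\Big(\frac2{1+\delta}-\frac{\lambda_+(1+\nu^2)}{(1-\delta)^2}\Big).$$

By (8), the right-hand side is a constant smaller than one. Since $(\mathbb E_k\|\Delta_k\|^2)^{1/2}\le C(R+N^{-1/6})$, Minkowski's inequality gives (11) for small $R$ and large $N$. □

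### 6.2 Proof of Lemma 3

Iterating (11) gives, for $i<k$,

$$\mathbb E\big[\,\|x_k\|^2\|x_i\|^{-2}\,\mathbf 1_{k\le T}\big]\le\theta^{2(k-i)}.$$

By Markov's inequality, (G1) fails with probability at most $\|x_0\|/(R(1-\theta))$. By the same inequality and a union bound, (G2) fails with probability at most $\sum_{t\ge N}t^5\theta^{2t^{1/12}}$.

Condition (G3) holds if $\sum_i\|\xi_i\|^4t_i^{-9/8}\le1$. This sum has expectation $O(N^{-1/8})$.

The matrix $V_{k+1}$ is $\mathcal F_k$-measurable and satisfies $V_{k+1}\succeq V_k$. Hence

$$\mathbb E_kQ_{k+1}=\operatorname{tr}(M_kV_{k+1}^{-1}M_k^T)+u_k^TV_{k+1}^{-1}u_k\,\mathbb E_k\|\xi_k\|^2\le Q_k+Cu_k^TV_k^{-1}u_k .$$

Lemma 1 gives $\mathbb EQ_k\le C\ln(1+k)$. Thus $\mathbb E\sum_kQ_k/\tau_k\le CN^{-1/2}\ln N$, and (G4) fails with probability $O(N^{-1/4}\ln N)$.

For the last two conditions we use the Hájek–Rényi inequality for martingales (Chow, 1960). If $S_0=0$, $S_k$ is a martingale and $v_k>0$ is nondecreasing, it states that

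$$\mathbb P\big(\exists k:\ |S_k|\ge v_k\big)\le\sum_{k\ge1}\frac{\mathbb E(S_k-S_{k-1})^2}{v_k^2}.$$

On $\{i<T\}$, the $i$-th term of (G5) has nonpositive conditional mean, by Jensen's inequality. The $i$-th term of (G6) has conditional mean zero. Both have bounded conditional variance by (N1). We center these terms, stop the sums at $T$, and take $v_k=t_k^{3/4}$. Each of the two conditions then fails with probability $O(N^{-1/2})$. □

### 6.3 Proof of Lemma 4

Write $t=t_k$. By (G3), $\|\xi_i\|\le t^{9/32}$ for all $i\le k$. Call an index $i<k$ *old* if $i\le k-t^{1/12}$, and *recent* otherwise.

If $i$ is old, (G2) gives

$$\|s_{ki}\|=\|x_i\|(1+O(t^{-2})),\qquad \gamma_i+\gamma_k\le Ct^{9/32}\|x_i\| .$$

Since $9/32<1/3$, the maximum in (6) equals $\|s_{ki}\|$ for large $N$. Using

$$y_{ki}-s_{ki}=\|x_i\|(\xi_i+b_i)-\|x_k\|(\xi_k+b_k),$$

we obtain

$$\omega_{ki}s_{ki}=u_i+O(t^{-2}),\qquad \omega_{ki}(y_{ki}-s_{ki})=\xi_i+b_i+O(t^{-1}),\qquad \omega_{ki}^2\|d_i\|^2=\|z_i\|^2+O(t^{-1}).$$

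There are fewer than $t^{1/12}$ recent indices. For these we use (20), together with $\omega_{ki}\|d_i\|\le C\omega_{ki}\gamma_i\le Ct^{1/3}$ and $\|z_i\|\le Ct^{9/32}$. Summing over all $i<k$ gives (13). Since $\sum_i\|b_i\|\le C$ by (G1), it also gives

$$\sum_{i<k}\omega_{ki}^2s_{ki}s_{ki}^T=V_k+O(t^{1/12}),\qquad \sum_{i<k}\omega_{ki}^2(y_{ki}-s_{ki})s_{ki}^T=M_k+O(t^{5/12}).$$

Substituting into the normal equations (18), and using $\|E_k\|\le1$, proves (12).

Finally, $\big|\|w_i\|^2-\|u_i+\xi_i\|^2\big|\le Ct^{9/32}\|x_i\|$. Hence (14) follows from (G1) and (G6). □

### 6.4 Proof of Lemma 10

By Fubini's theorem, we may fix the seed and a sequence $(\chi_k)$ for which $m(k)=\sum_{i<k}\chi_i$ satisfies $m(k)/k\to\pi$. It suffices to consider $\|x^*\|\le R_0$, where $\ln R_0$ is a positive integer.

Let $\tilde x_1,\tilde x_2,\dots$ be the iterates with $\chi_k=1$, in order, and relabel the corresponding $\zeta_k$ in the same way. Write $\tilde x_j-x^*=\ell_j\tilde u_j$, where $\ell_j\geq0$ and $\tilde u_j$ is a unit vector, chosen in a fixed way if $\ell_j=0$. After multiplication by $\pi$, the nontrivial observations are

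$$\tilde g_j=\ell_j\big(\tilde u_j+\mu\zeta_j/\sqrt n\big).$$

The point $x_k$ is a function of $\tilde g_1,\dots,\tilde g_{m(k)}$.

By rotation invariance, the variables

$$W_j=\frac{\|\sqrt n\,\tilde u_j+\mu\zeta_j\|^2}{2(1+\mu^2)}-\frac{\|\zeta_j\|^2}2$$

are independent and identically distributed, and their mean is zero.

Fix a large $K$, and put $\bar m=m(K)$ and $r=e^{-\Lambda\bar m}$. For $k\le K$, let $\mathcal A_{K,k}$ be the event that $k$ is the first index with $\|x_k-x^*\|\le r$ and that $\sum_{j\le m(k)}W_j\le\bar m$. By the strong law, the second condition almost surely holds for all $k\le K$ once $K$ is large. By the Borel–Cantelli lemma, it is therefore enough to prove

$$\sum_K\sum_{k\le K}\int_{\|x^*\|\le R_0}\mathbb P_{x^*}(\mathcal A_{K,k})\,dx^*<\infty. \tag{21}$$

Indeed, (21) then implies $\|x_K-x^*\|>e^{-\Lambda m(K)}$ for all large $K$, almost surely and for almost every $x^*$.

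Fix $k$ and let $m=m(k)$. On $\mathcal A_{K,k}$ we have $\ell_j>r$ for $j\le m$.

*Counting the scales.* For $v>0$, let $\hat v$ be the smallest number of the form $e^{i/n}$, $i\in\mathbb Z$, that is at least $v$. Put $\tilde x_0=0$ and $\hat\ell_0=R_0$. Let $\beta_j=\min_{0\le i\le j}\hat\ell_i$, and let $i(j)$ be the first index attaining this minimum. Then $\|\tilde x_{i(j)}-x^*\|\le\beta_j$. The number

$$D_j=\|\tilde x_j-\tilde x_{i(j-1)}\|+\beta_{j-1}$$

thus satisfies

$$\ell_j\le D_j\le\ell_j+2\beta_{j-1}\le3\max\{\hat\ell_j,\beta_{j-1}\}=3\hat\ell_j\,\beta_{j-1}/\beta_j .$$

Hence $\alpha_j=n\ln(\hat D_j/\hat\ell_j)$ is a nonnegative integer, and

$$\alpha_j\le1+n\ln3+n\ln(\beta_{j-1}/\beta_j).$$

The logarithms telescope and $\beta_m\ge r$, so

$$\sum_{j\le m}\alpha_j\le S:=\bar m(1+n\ln3+n\Lambda)+n\ln R_0 .$$

When $\bar m\ge\ln R_0$, the number of possible sequences $\alpha=(\alpha_1,\dots,\alpha_m)$ is at most

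$$\binom{\lfloor S\rfloor+\bar m}{\bar m}\le\big(e(1+S/\bar m)\big)^{\bar m}\le\big(e\,n(5+\Lambda)\big)^{\bar m}. \tag{22}$$

*Change of measure.* Fix $\alpha$. The recursion $\hat\ell_j=e^{-\alpha_j/n}\hat D_j$ defines $\hat\ell_j$ as a function of $\tilde g_1,\dots,\tilde g_{j-1}$ that does not involve $x^*$. Let $\psi_\alpha$ be the density of $(\tilde g_1,\dots,\tilde g_m)$ under which, given the past, $\tilde g_j$ is centered Gaussian with covariance $(1+\mu^2)\hat\ell_j^{\,2}I/n$.

On the part of $\mathcal A_{K,k}$ where the realized sequence is $\alpha$, the true law has a density $\varphi_{x^*}$, and $\ell_j\le\hat\ell_j\le e^{1/n}\ell_j$. There,

$$\ln\frac{\varphi_{x^*}}{\psi_\alpha}=\sum_{j\le m}\Big(nL+n\ln\frac{\hat\ell_j}{\ell_j}-\frac{\|\zeta_j\|^2}2+\frac{n\|\tilde g_j\|^2}{2(1+\mu^2)\hat\ell_j^{\,2}}\Big)\le\sum_{j\le m}(nL+1+W_j)\le\bar m(nL+2).$$

For given observations, the points $x^*$ with $\|x_k-x^*\|\le r$ form a ball of volume $v_nr^n$, where $v_n$ is the volume of the unit ball. Integrating first in $x^*$ and then against $\psi_\alpha$, we find that each $\alpha$ contributes at most $v_nr^ne^{\bar m(nL+2)}$ to the integral in (21).

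By (22), the $K$-th term of (21) is therefore at most

$$(K+1)\,v_n\exp\Big(-\bar m\big[n(\Lambda-L)-3-\ln n-\ln(5+\Lambda)\big]\Big).$$

By definition, $n(\Lambda-L)=5+\ln n+\Lambda/5$. Moreover, $\ln(5+\Lambda)\le\ln5+\Lambda/5$. The bracket is thus at least $2-\ln5>0$. Since $\bar m/K\to\pi$, the series (21) converges. □
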